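# The Hodges–Lehmann Bound for the Differentially Private Theil-Sen Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without privacy, Theil-Sen regression on a two-point design has efficiency at least 108/125, and Gaussian noise is the hardest noise of a given variance. We ask what becomes of these facts under pure differential privacy, at high confidence. The first survives at every privacy level, with the same sharp constant, against the best private estimator. The second fails. We find the exact minimax error, and the hardest noise moves from Gaussian to uniform as privacy tightens. Over all fixed designs, the worst ratio of the error of our private Theil-Sen estimator to the minimax error lies between 1.18 and 1.2.

## 1 Introduction

Median-based estimators are among the most accurate differentially private (DP) methods for simple linear regression (Dwork and Lei, 2009; Alabi et al., 2022). Sarathy and Vadhan (2022) analyzed one of them, `DPWideTS`. For Gaussian noise and a two-point design, they showed that its error keeps the leading constant of non-private Theil-Sen, plus a term due to privacy.

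The classical case for Theil-Sen does not rest on Gaussian noise. It rests on the theorem of Hodges and Lehmann (1956), which Theil-Sen inherits on this design (Sen, 1968): for every noise density, its efficiency relative to least squares is at least $108/125=0.864$. Least squares is asymptotically minimax among noise laws of a given variance, so the error of Theil-Sen is at most $\sqrt{125/108}\approx1.076$ times the minimax error.

We ask whether such a guarantee holds under privacy, including when privacy is the main source of error. Our contributions are the following.

1. We give a private Theil-Sen estimator, `DPSmoothTS`, that satisfies the Hodges–Lehmann bound on the two-point design at every privacy level.
2. We determine the minimax error on that design, the hardest noise, and an optimal rank estimator. This is a private analogue of the theorem of Chernoff and Savage (1958).
3. For general designs, we show that `DPSmoothTS` loses less than 20%, and that it can lose more than 18%. We also give confidence intervals at no further privacy cost.

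### 1.1 Simple linear regression

We observe $y_i=\beta_0+\beta_1x_i+e_i$ for $i=1,\dots,n$, where $\beta_0\in\mathbb R$ and $|\beta_1|\le R$.

**Assumption 1.1.** The $x_i\in[0,\Delta_x]$ are fixed and take at least two values. The $e_i$ are i.i.d. from a law $F$ with mean zero and variance at most $\sigma^2$.

The *two-point design* has $n/2$ points at each of $0$ and $\Delta_x$. All our hard noise laws are continuous and symmetric, so the results also hold if $F$ is required to have these properties.

Fix a failure probability $p$ and put $L=\ln(1/p)$. The *radius* of an estimator $M$ is
$$\mathrm{rad}(M,F)=\inf\Big\{z:\sup_{\beta_0,\beta_1}\Pr[|M-\beta_1|>z]\le p\Big\},\qquad \mathrm{rad}(M)=\sup_F\mathrm{rad}(M,F).$$
The *minimax radius* $z^*$ is the infimum of $\mathrm{rad}(M)$ over all $\varepsilon$-DP estimators.

Put $c=\varepsilon/\sqrt{12}$, and let $H(t)=\max_{|u|\le c}(ut-u^2/2)$ be Huber's function. Define $z_0>0$ by
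$$\min_{m}\sum_i H\big(z_0(x_i-m)/\sigma\big)=L. \tag{1}$$
On the two-point design,
$$z_0=\frac{2\sigma}{\Delta_x}\cdot\begin{cases}\sqrt{2L/n}&\text{if }n\varepsilon^2\ge24L,\\[2pt] \sqrt{12}\,L/(\varepsilon n)+\varepsilon/\sqrt{48}&\text{otherwise.}\end{cases}$$

**Assumption 1.2.** Limits are taken along sequences of problems with $\varepsilon\le1$,
$$L\to\infty,\qquad \tau:=z_0\Delta_x/\sigma\to0,\qquad 0\le\ln(R\Delta_x/\sigma)=O(L).$$

On the two-point design, $\tau\to0$ means $L=o(\varepsilon n)$. Both assumptions are in force throughout. We write $a\sim b$ for $a/b\to1$.

### 1.2 Overview of results

The ratio $n\varepsilon^2/L$ measures the privacy level. Sampling error dominates when it is large, and privacy error dominates when it is small.

**Theorem 1.3 (Private Hodges–Lehmann bound).** On the two-point design, suppose $n\varepsilon^2/L\to\kappa\in[0,\infty]$. Then
$$\lim\left(\frac{z^*}{\mathrm{rad}(\mathtt{DPSmoothTS})}\right)^2\ge\frac{108}{125},$$
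with equality if and only if $\kappa\in\{0,\infty\}$.

To describe $z^*$, take $\nu\in(0,1)$ and solve
$$\psi'(y)=\nu+\tfrac12\big(\psi(y)^2-y^2\big),\qquad\psi(0)=0. \tag{2}$$
Let $a$ be the first positive zero of $\psi'$. Let $f_\nu$ be the density on $[-a,a]$ proportional to $\exp(-\int_0^y\psi)$, and set
$$V_\nu=\int y^2f_\nu,\qquad I_\nu=\int\psi^2f_\nu,\qquad\kappa(\nu)=\frac{8\psi(a)^2}{2V_\nu-I_\nu}.$$
Every $\kappa\in(0,\infty)$ equals $\kappa(\nu)$ for some $\nu$ (Lemma 5.1).

**Theorem 1.4 (Minimax radius and hardest noise).** In the setting of Theorem 1.3,
$$z^*\sim\frac{2\sigma}{\Delta_x}\cdot\begin{cases}\sqrt{2L/n}&\text{if }\kappa=\infty,\\[2pt] \sqrt{2L/n}\,\big/\sqrt{V_\nu(2V_\nu-I_\nu)}&\text{if }\kappa=\kappa(\nu),\\[2pt] \sqrt{12}\,L/(\varepsilon n)&\text{if }\kappa=0.\end{cases}$$
The lower bound holds even if the noise is known to be, respectively, Gaussian, $f_\nu$, or uniform, scaled to variance $\sigma^2$. For $\kappa<\infty$, Gaussian noise admits a radius smaller than $z^*$ by a constant factor.

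**Theorem 1.5 (General designs).**

1. On every sequence of designs, $\mathrm{rad}(\mathtt{DPSmoothTS})\sim\sqrt{125/108}\,z_0$ and $\limsup\mathrm{rad}(\mathtt{DPSmoothTS})/z^*<1.2$.
2. On some sequence of problems, $\liminf\mathrm{rad}(\mathtt{DPSmoothTS})/z^*>1.18$.
3. If $n\varepsilon^2=o(L)$, then
$$z^*\sim z_0\sim\frac{\sqrt{12}\,\sigma L}{\varepsilon\sum_i|x_i-\operatorname{median}(x)|}.$$

Part 2 is an effect of privacy. Without privacy, Theil-Sen with suitable pair weights has efficiency at least 108/125 on general designs (Jaeckel, 1972; Sievers, 1978).

| Estimator | Noise | $\kappa=\infty$: coefficient of $\sqrt{2L/n}$ | $\kappa=0$: coefficient of $L/(\varepsilon n)$ |
|---|---|---|---|
| `DPWideTS` | Gaussian | $\sqrt{\pi/3}\approx1.02$ | $4\sqrt\pi\approx7.09$ |
| `DPSmoothTS` | Gaussian | $\sqrt{\pi/3}\approx1.02$ | $2\sqrt\pi\approx3.54$ |
| `DPSmoothTS` | worst case | $\sqrt{125/108}\approx1.08$ | $5\sqrt5/3\approx3.73$ |
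| Minimax | worst case | $1$ | $\sqrt{12}\approx3.46$ |

*Table 1: Radii on the two-point design, in units of $2\sigma/\Delta_x$. The first row is the bound stated by Sarathy and Vadhan, without its range and widening terms.*

These results concern leading constants as $p\to0$. We have not optimized the $o(1)$ terms, and we make no claim about small datasets.

### 1.3 Related work

Private rank tests were studied by Couch et al. (2019). Levine and Ramsay (2025) observe that transforming the ranks trades power against sensitivity, and they ask for the optimal transformation in their testing problem. Chaudhuri et al. (2024) give nearly optimal rates for private U-statistics. Chang et al. (2026) give rates for private Huber regression in a broader model, where the noise may depend on the covariates. Chen, Cho and Awan (2026) derive limit laws for exponential-mechanism M-estimators under Gaussian DP. We know of no earlier minimax constant, hardest noise, or sharp worst-case efficiency for private slope estimation.

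Several of our tools have earlier sources:

- Our lower bound combines a change of measure with the coupling argument of Acharya, Sun and Zhang (2018). Such combinations appear in Canonne et al. (2019) and, with sharp constants for bandits, in Azize et al. (2025).
- Lemma 4.2 extends the proof of the Chernoff–Savage inequality by Gastwirth and Wolff (1968).
- Pairing a score with a least favorable law follows Huber (1964). The square root of $f_\nu$ is a parabolic cylinder function. Such functions also arise when Fisher information is minimized under a variance constraint (Shevlyakov and Vilchevski, 2002).
- Smoothing the observations to obtain uniform guarantees follows Gupta et al. (2022). The high-confidence regime is that of Lee and Valiant (2021).

## 2 Preliminaries

Two datasets are neighbors if they differ in one record $(x_i,y_i)$.

**Definition 2.1 (Dwork et al., 2006).** An algorithm $M$ is $\varepsilon$-DP if $\Pr[M(\mathbf d)\in E]\le e^\varepsilon\Pr[M(\mathbf d')\in E]$ for all neighbors $\mathbf d,\mathbf d'$ and all events $E$.

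From now on we rescale so that $\sigma=\Delta_x=1$. Thus $z_0=\tau$ and $R\ge1$. Write $\mathrm{clip}_r$ for projection onto $[-r,r]$. Let $m\in[0,1]$ attain the minimum in (1), and put
$$t_i=z_0(x_i-m),\qquad w_i=\mathrm{clip}_c(t_i),\qquad W=\max_i|w_i|,\qquad\Lambda=\sum_iw_it_i.$$
Since $H'=\mathrm{clip}_c$ and $H(t_i)=w_it_i-w_i^2/2$,
$$\sum_iw_i=0,\qquad|w_i|\le|t_i|\le\tau,\qquad\Lambda=L+\tfrac12\|w\|_2^2,\qquad\|w\|_2^2\le\Lambda\le2L. \tag{3}$$

**Definition 2.2.** A *score* is a nondecreasing, nonconstant function $J\in C^2[0,1]$. Let $\mathrm{osc}(J)=J(1)-J(0)$, and let $\mathrm{sd}(J)$ be the standard deviation of $J$ at a uniform point. For a density $g$ with cdf $G$ and standard deviation $\sigma_g$, the *efficacy* and *worst-case efficacy* are
$$\gamma(J,g)=\int J'(G)\,g^2,\qquad\gamma(J)=\inf_g\sigma_g\gamma(J,g).$$
The infimum is over finite-variance densities that are positive and continuous on an open interval and zero elsewhere.

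## 3 `DPRank` Algorithm

The numbers $z_0,m,W$ are public hyperparameters, like the set of pairs in `DPWideTS`. On the two-point design they depend only on $n,\varepsilon,p$. A record with covariate $x$ receives weight $\mathrm{clip}_W(z_0(x-m))$, which is $w_i$ at $x_i$.

For a candidate slope $b$, let $\rho_i$ be the rank of the residual $y_i-bx_i$. Put $\eta=\tau^{1/13}$ and $\delta_k=J(\frac{k+1}n)-J(\frac kn)$, and define
$$D_k=\tfrac12\sum_iw_i\operatorname{sign}\big(\rho_i-k-\tfrac12\big),\qquad T(b)=\sum_{k=1}^{n-1}\delta_k\,\mathrm{clip}_{\eta nW}(D_k).$$

If the weights sum to zero and no $D_k$ is clipped, then $T(b)=\sum_iw_iJ(\rho_i/n)$. For linear $J$, this is a multiple of
$$\sum_{i<j}|w_i-w_j|\operatorname{sign}(s_{ij}-b),$$
where the $s_{ij}$ are the pairwise slopes. It changes sign at a weighted Theil-Sen estimate, and on the two-point design it is proportional to the U-statistic of Sarathy and Vadhan.

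**Algorithm 1: $\mathtt{DPRank}(J)$.** Assume $\eta<1/2$. Let $h=\eta^{-3}z_0$, $N=\lceil\eta^{-2}\rceil$, and
$$\Delta=W\big(\mathrm{osc}(J)+2\eta\|J'\|_\infty+\eta\|J''\|_\infty\big).$$

1. Add independent $\mathcal N(0,\eta^2)$ noise to each $y_i$, and compute $T$ from the result.
2. Draw $b_0\in h\mathbb Z\cap[-R-h,R+h]$ with probability proportional to $\exp(-\eta\varepsilon|T(b_0)|/(2\Delta))$.
3. Let $A=T(b_0)+\xi$, where $\xi$ is Laplace with scale $\Delta/((1-2\eta)\varepsilon)$.
4. Let $B=(T(b_0)-T(b_0+Nh)+\xi')/(Nh)$, where $\xi'$ is Laplace with scale $2\Delta/(\eta\varepsilon)$.
5. Return $\tilde\beta=b_0+A/B$.

We define $\mathtt{DPSmoothTS}=\mathtt{DPRank}(J_{\rm TS})$, where $J_{\rm TS}(u)=\sqrt{12}\,u$. Step 2 is a coarse private Theil-Sen estimate. The remaining steps make one Newton correction using almost the whole budget, which avoids the factor 2 in the exponential mechanism.

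**Lemma 3.1.** The statistic $T(b)$ is nonincreasing in $b$ and has sensitivity at most $\Delta$. Releasing $(b_0,A,B)$ is $\varepsilon$-DP.

All proofs are in the appendices.

## 4 Convergence Bound for `DPRank`

Let $g$ be the density of $F*\mathcal N(0,\eta^2)$, and let $q=L+\frac12\|w\|_2^2\,\mathrm{sd}(J)^2$.

**Theorem 4.1.** Fix a score $J$ with $\gamma(J)>0$ and $W\,\mathrm{osc}(J)\le(1+o(1))\varepsilon$. Uniformly in $F$,
$$\mathrm{rad}(\mathtt{DPRank}(J),F)\le(1+o(1))\frac{z_0\,q}{\Lambda\,\gamma(J,g)}\le(1+o(1))\frac{z_0\,q}{\Lambda\,\gamma(J)}.$$
For $J=J_{\rm TS}$ we have $q=\Lambda$, and the first bound is an asymptotic equality.

### 4.1 Overview of analysis

Near $\beta_1$, the statistic $T$ is close to a linear function of $b$ plus a sum $S$ of independent terms. The law of $S$ does not depend on $F$. Step 2 lands in this region, and Step 4 measures the rate at which $T$ decreases. The final error is therefore essentially $(S+\xi)/B$. The noise law enters only through $B$, which is proportional to the efficacy.

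### 4.2 Worst-case efficacy

**Lemma 4.2.** Let $f$ be a symmetric density with cdf $F_f$ and variance $V$, positive and continuous on $(-a,a)$ and zero outside $[-a,a]$. Suppose $J\in C^1(0,1)$ and $\alpha>0$ satisfy
$$J'(F_f(y))\,f(y)^2=\alpha\int_y^auf(u)\,du\qquad(|y|<a).$$
Then $\gamma(J)=\alpha V^{3/2}$. The infimum is attained only at shifts and rescalings of $f$.

The density $\frac34(1-y^2)$ gives $\gamma(J_{\rm TS})=\sqrt{108/125}$. The uniform density gives $\gamma(J_0)=1$ for the cubic score
$$J_0(u)=\sqrt{12}\,(3u^2-2u^3).$$

### 4.3 Lower bound for all private estimators

**Theorem 4.3.** Fix a symmetric density $f$ with variance $V$. Write $f=e^{-\ell}$ on its support, and let $I=\int\ell'^2f$. Let $z\to0$, $m'\in[0,1]$ and $u_i=z(x_i-m')$. Consider either of two cases.

(a) The support is $\mathbb R$, $\ell$ is convex, $\ell'$ is Lipschitz, and
$$\mathcal C=\sum_i\min_v\big(\tfrac12Iv^2+\varepsilon f(0)|u_i-v|\big).$$

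(b) The support is $[-a,a]$, $\ell\in C^2[-a,a]$, and
$$\mathcal C=\sum_i\big(\tfrac12Iu_i^2+\varepsilon f(a)|u_i|\big).$$

If $\mathcal C\le(1+o(1))L$, then every $\varepsilon$-DP estimator has radius at least $(1-o(1))z/\sqrt V$ when the noise is $f$ scaled to unit variance. This holds even if only the $y_i$ are protected.

Case (b) shows why the hardest noise changes. Without privacy, a jump in the density is very informative. Under privacy, each observation beyond the jump contributes at most $\varepsilon$ to the log-likelihood ratio of the output.

## 5 Evaluating Bounds for the Two-Point Design

The upper and lower bounds meet when the score is built from the log-derivative of a density, and that density also minimizes its efficacy. Equation (2) expresses this requirement.

**Lemma 5.1.** For $\nu\in(0,1)$, the zero $a$ exists and $J_\nu=\psi\circ F_{f_\nu}^{-1}$ is a score. It satisfies
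$$\mathrm{sd}(J_\nu)^2=I_\nu,\qquad\mathrm{osc}(J_\nu)=2\psi(a),\qquad\gamma(J_\nu)=V_\nu^{3/2},\qquad V_\nu=I_\nu+2\psi(a)f_\nu(a).$$
The function $\kappa(\nu)$ takes every value in $(0,\infty)$, and $V_\nu,I_\nu\to1$ as $\nu\to1$.

Appendix E shows that a multiple of $J_\nu$ is minimax at $\kappa=\kappa(\nu)$, and that $J_0$ is minimax at $\kappa=0$.

The persistence of 108/125 has a short explanation. Every score satisfies
$$\gamma(J)<\mathrm{sd}(J)\qquad\text{and}\qquad\gamma(J)\le\mathrm{osc}(J)/\sqrt{12}. \tag{4}$$
For the first inequality, take $g$ standard normal. The efficacy is then $\mathrm E[ZJ(\Phi(Z))]$, and Cauchy–Schwarz is strict because $J$ is bounded. For the second, take $g$ uniform.

Sampling error scales with $\mathrm{sd}(J)$ and privacy error with $\mathrm{osc}(J)$. For the linear score, the two right sides of (4) are equal. It therefore misses both limits by the same factor.

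## 6 Confidence Intervals for `DPRank`

Algorithm 1 already releases $B$, so a confidence interval needs no further budget.

**Theorem 6.1.** Under the hypotheses of Theorem 4.1, fix $r>1$. The interval $\tilde\beta\pm rq/|B|$ is $\varepsilon$-DP. With probability $1-o(p)$, uniformly in $F,\beta_0,\beta_1$, it contains $\beta_1$ and has half-width $(r+o(1))\,z_0q/(\Lambda\gamma(J,g))$.

## 7 Conclusion

On the two-point design, privacy changes the hardest noise and the best rank score, but it leaves the worst-case efficiency of Theil-Sen at 108/125. We have not determined the minimax radius at fixed $p$. For general designs, the exact minimax radius at intermediate privacy levels also remains open.

## Appendix A. Privacy of `DPRank`

**Proof of Lemma 3.1.** After Step 1, there are almost surely no ties at any $b\in h\mathbb Z$. As $b$ increases, a residual can only drop below one with a smaller $x$, and hence with no larger weight. So each $D_k$ is nonincreasing, and so is $T$.

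Use the same Step 1 noise on two neighboring datasets. Suppose the changed record has rank $i$ and weight $w$ in one, and rank $j\ge i$ and weight $w'$ in the other. Then
$$D'_k=\begin{cases}D_k+(w'-w)/2&\text{if }k<i,\\ D_{k+1}+(w'+w)/2&\text{if }i\le k<j,\\ D_k-(w'-w)/2&\text{if }k\ge j.\end{cases}$$
Each offset has absolute value at most $W$. Write $C_k=\mathrm{clip}_{\eta nW}(D_k)$. Since clipping is 1-Lipschitz,
$$|T'-T|\le W\,\mathrm{osc}(J)+\Big|\sum_{i\le k<j}\delta_k(C_{k+1}-C_k)\Big|.$$
Summation by parts bounds the last term by
$$\eta nW\Big(2\max_k\delta_k+\sum_k|\delta_{k+1}-\delta_k|\Big)\le\eta W(2\|J'\|_\infty+\|J''\|_\infty).$$

Step 2 is thus an $\eta\varepsilon$-DP exponential mechanism (McSherry and Talwar, 2007). Steps 3 and 4 are Laplace mechanisms with budgets $(1-2\eta)\varepsilon$ and $\eta\varepsilon$. Composition finishes the proof. ∎

## Appendix B. Linear Expansion of the Rank Statistic

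In Appendices B and C, $e_i$ denotes the noise after Step 1, with density $g$ and cdf $G$. "Typically" means with probability $1-O(p^2)$. Implied constants do not depend on $F,\beta_0,\beta_1$. Define
$$S=\sum_iw_iJ(G(e_i)),\qquad B^*=\Lambda\gamma(J,g)/z_0.$$

Besides Hoeffding's inequality, we use two standard bounds.

- For independent $r_i$ and real $a_i$, typically
$$\sup_y\Big|\sum_ia_i\big(\mathbb 1\{r_i\le y\}-\Pr[r_i\le y]\big)\Big|\le(4+\sqrt L)\|a\|_2. \tag{5}$$
Indeed, symmetrization and Doob's inequality bound the mean by $4\|a\|_2$, and McDiarmid's inequality bounds the deviation.
- For martingale differences $X_j$ and $k\ge2$, $\|\sum_jX_j\|_k^2\le(k-1)\sum_j\|X_j\|_k^2$ (Rio, 2009).

**Lemma B.1.** For each fixed $b$ with $|b-\beta_1|\le3\eta^{-5}z_0$, typically
$$T(b)=S-B^*(b-\beta_1)+O(\eta L).$$

**Proof.** Put $v=(b-\beta_1)/z_0$. Up to a common constant, the residuals are $r_i=e_i-vt_i$.

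Gaussian smoothing gives $\|g\|_\infty\le1/\eta$ and $\|g'\|_\infty\le1/\eta^2$. It also puts the law of $r_i$ within total variation $d_i=|vt_i|/\eta$ of $g$. Let $d$ and $\bar d$ be the maximum and average of the $d_i$. By (3),
$$d\le3\eta^7,\qquad\bar d\,\|w\|_1\le\sum_i|w_i|d_i\le6\eta^{-6}L,\qquad\|w\|_1\le n\tau. \tag{6}$$
Here we used Chebyshev's sum inequality, since $|w_i|$ and $d_i$ are both nondecreasing in $|t_i|$. In particular, $d\sum_i|w_i|d_i=O(\eta L)$.

*No clipping occurs.* Apply (5) with $a=w$ and use $\sum_iw_i=0$. Typically,
$$\max_k|D_k|\le O(L)+\sum_i|w_i|d_i=O(\eta^{-6}L).$$
The clipping level is $\eta nW\ge\eta\Lambda/\tau\ge\eta^{-12}L$. Hence $T(b)=\sum_iw_iJ(G_n(r_i))$, where $G_n$ is the empirical cdf of the $r_i$.

*Replacing $G_n$ by $G$.* By (5), typically $\|G_n-G\|_\infty=O(\sqrt{L/n}+\bar d)$. By (6), $\|w\|_1(L/n+\bar d^2)=O(\eta L)$. Taylor's theorem therefore gives
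$$T(b)=\sum_iw_iJ(G(r_i))+\frac1n\sum_{i,j}w_i\chi(r_i,r_j)+O(\eta L),$$
where $\chi(y,y')=J'(G(y))\,(\mathbb 1\{y'\le y\}-G(y))$.

The kernel $\chi$ is bounded and has $g$-mean zero in $y'$. Because $\sum_iw_i=0$, subtracting its $g$-mean in $y$ leaves the double sum unchanged. So we may assume it has $g$-mean zero in each variable. The diagonal terms contribute $O(\tau)$. The Hoeffding decomposition splits the rest into three parts.

- *Mean.* For $i\ne j$ we have $\mathrm E\chi(r_i,r_j)=O(d_id_j)$. The total is $O(d\sum_i|w_i|d_i)=O(\eta L)$.
- *Linear part.* The conditional mean of $\chi(r_i,r_j)$ given either argument is $O(d)$. So this part is a sum of independent centered terms of size $O(d(|w_i|+\|w\|_1/n))$. Typically it is $O(d\|w\|_2\sqrt L)=O(dL)$.
- *Degenerate part.* This is $\sum_j\sum_{i<j}\chi_{ij}(r_i,r_j)$, where $\chi_{ij}=O((|w_i|+|w_j|)/n)=O(\tau/n)$ has mean zero given either argument. Apply Rio's inequality in $j$, and then in $i$ given $r_j$. The $k$-th moment norm is $O(k\tau)$. Markov's inequality with $k=2L$ shows that this part is typically $O(\tau L)$.

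*Expanding in $v$.* The function $\phi=J\circ G$ has $\phi'=O(1/\eta)$, $\phi''=O(1/\eta^2)$ and $\mathrm E\phi'(e_i)=\gamma(J,g)$. Hence
$$\sum_iw_i\phi(r_i)=S-v\sum_iw_it_i\phi'(e_i)+O\Big(\sum_i|w_i|d_i^2\Big).$$
The last term is $O(\eta L)$. The subtracted term has mean $B^*(b-\beta_1)$ and independent summands of size $O(d|w_i|)$. Typically it is within $O(dL)$ of its mean. ∎

## Appendix C. Convergence Bound and Confidence Intervals

**Proof of Theorems 4.1 and 6.1.** We have $\gamma(J,g)\ge\gamma(J)/\sqrt{1+\eta^2}$, so $hB^*=\Omega(\eta^{-3}L)$. Also $\Delta\le(1+o(1))\varepsilon$.

Apply Lemma B.1 at the at most five points of $h\mathbb Z$ within $2h$ of $\beta_1$, and at the translates by $Nh$ of those within $h$. Typically all these expansions hold, $S=O(L)$, and $\xi'=O(L/\eta)$.

*The coarse estimate.* At the grid point nearest $\beta_1$, we have $|T|\le hB^*/2+O(L)$. By monotonicity, $|T|\ge hB^*-O(L)$ at every grid point farther than $h$ from $\beta_1$. Each such point is therefore selected with probability $\exp(-\Omega(\eta^{-2}L))$. The logarithm of the grid size is $O(L+\ln(1/\eta))$, so typically $|b_0-\beta_1|\le h$.

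*The correction.* It follows that $h|B-B^*|=O(L/(\eta N))=O(\eta L)$. Thus, typically,
$$B\sim B^*,\qquad\tilde\beta-\beta_1=\frac{A+B(b_0-\beta_1)}B=\frac{S+\xi+O(\eta L)}B. \tag{7}$$

*Upper bound.* The $G(e_i)$ are independent and uniform. So $S$ is a sum of independent centered terms of size $O(\tau)$, with $\operatorname{Var}S=\|w\|_2^2\,\mathrm{sd}(J)^2$. For each fixed $\mu$,
$$\ln\mathrm Ee^{\mu S}=(1+o(1))\,\mu^2\operatorname{Var}(S)/2. \tag{8}$$
Fix $\lambda\in(0,1)$. The scale of $\xi$ is at most $1+o(1)$, so $\mathrm Ee^{\pm\lambda\xi}=O(1)$. Since $q=L+\operatorname{Var}(S)/2$, Chernoff's bound gives
$$\Pr\big[|S+\xi|>q/\lambda^2\big]=O\big(e^{-q/\lambda+\operatorname{Var}(S)/2}\big)=O(e^{-L/\lambda})=o(p).$$
Combine this with (7) and take $\lambda$ close to 1. This proves the upper bounds of Theorem 4.1 and all of Theorem 6.1.

*Equality for $J_{\rm TS}$.* Pass to a subsequence on which $\|w\|_2^2/L\to\omega\in[0,2]$. By (8) and the Gärtner–Ellis theorem,
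$$\Pr[S\ge\lambda\omega L]\ge e^{-(\lambda^2\omega/2+o(1))L}.$$
For $\omega=0$ this holds because $S$ is symmetric.

If $\omega<2$, some $t_i$ is clipped, so $W=c$ and the scale of $\xi$ tends to 1. Hence
$$\Pr[\xi\ge\lambda(1-\omega/2)L]\ge e^{-(\lambda(1-\omega/2)+o(1))L},$$
which is also trivially true for $\omega=2$.

By independence, $S+\xi\ge\lambda(1+\omega/2)L\sim\lambda\Lambda$ with probability at least $e^{-(\lambda+o(1))L}$. This is much larger than $p$, so (7) gives the matching lower bound. ∎

## Appendix D. Efficacy and Lower Bound

**Proof of Lemma 4.2.** Put $k(y)=\int_y^auf(u)\,du$ and $\Theta=G^{-1}\circ F_f$. Then $\Theta'=f/(g\circ\Theta)$, and a change of variables gives $\gamma(J,g)=\alpha\int k/\Theta'$.

If $Y$ has density $f$, then $\Theta(Y)$ has density $g$. By Tonelli's theorem,
$$\int k=V,\qquad\int k\,\Theta'=\operatorname{Cov}(Y,\Theta(Y))\le\sqrt V\,\sigma_g.$$
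Cauchy–Schwarz now gives $\int k/\Theta'\ge V^2/(\sqrt V\sigma_g)$. Equality holds exactly when $\Theta$ is affine. ∎

**Proof of Theorem 4.3.** Fix $\lambda\in(0,1)$ and replace $z$ by $\lambda z$. Since $\mathcal C$ is convex in $z$ and vanishes at zero, we now have $\mathcal C\le(\lambda+o(1))L$.

We show that, under noise $f$, every $\varepsilon$-DP estimator $M$ errs by at least $z$ with probability greater than $p$ at one of the slopes $\pm z$. Dividing the responses by $\sqrt V$ and letting $\lambda\to1$ then proves the theorem. The rescaled slopes are admissible because $z\to0$ and $R\ge1$.

Let $\mu(y)=\Pr[M(y)\le0]$. Replacing $M(y)$ by $-M(-y)$ if necessary, assume $\mathrm E_{f^n}\mu\ge1/2$. Under slope $z$ and intercept $-zm'$, the response $y_i$ has density $p_i=f(\cdot-u_i)$.

Let $f_i$ be a density with the same support as $f$. A maximal coupling turns a draw $y_i$ from $f_i$ into a draw $y_i'$ from $p_i$. It changes the value with conditional probability $\pi_i(y_i)$, where $\pi_i=(1-p_i/f_i)_+$. Group privacy and Jensen's inequality give
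$$\mathrm E[\mu(y')\mid y]\ge\mu(y)\exp\Big(-\varepsilon\sum_i\pi_i(y_i)\Big).$$
Changing measure from $\prod_if_i$ to $f^n$ yields
$$\Pr_{\beta_1=z}[M\le0]\ge\mathrm E_{f^n}\big[\mu\,e^{-X}\big],\qquad X=\sum_i\Big(\ln\frac f{f_i}+\varepsilon\pi_i\Big)(y_i).$$

We will choose $f_i$ so that, under $f^n$, $\mathrm EX\le(1+o(1))\mathcal C$ and $\operatorname{Var}X=O(\mathcal C)$. Chebyshev's inequality then gives $X\le(\lambda+o(1))L$ with probability at least $3/4$. The error probability is thus at least $\frac14e^{-(\lambda+o(1))L}>p$. Note that $\operatorname{Var}(\varepsilon\pi_i)\le\mathrm E[\varepsilon\pi_i]$, because $0\le\varepsilon\pi_i\le1$.

*Case (a).* Take $f_i=f(\cdot-v_i)$, where $v_i$ is the minimizer in $\mathcal C$. It lies between $0$ and $u_i$. The function $v\mapsto\mathrm E\,\ell(y-v)$ is $C^2$. At zero its first derivative vanishes and its second is $\int\ell''f=I$. So $\ln(f/f_i)$ has mean $(1+o(1))Iv_i^2/2$, and its second moment is $O(v_i^2)$. Also,
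$$\pi_i(y)\le\big(\ell(y-u_i)-\ell(y-v_i)\big)_+\le|u_i-v_i|\big((\pm\ell'(y))_++O(z)\big),$$
where the sign depends only on $i$. Since $\int(\pm\ell')_+f=f(0)$, the required bounds follow.

*Case (b).* Take $f_i=(1+u_i\ell')f$, which is a density for small $z$ because $\ell'$ is odd and bounded. Then $\ln(f/f_i)$ has mean $(1+o(1))Iu_i^2/2$ and second moment $O(Iu_i^2)$. By Taylor's theorem, $\pi_i=O(u_i^2)$ except on an interval of length $|u_i|$ at one end of the support. Hence $\mathrm E\pi_i\le(1+o(1))f(a)|u_i|$. ∎

## Appendix E. Evaluating Bounds for the Two-Point Design

**Proof of Lemma 5.1.** The solution of (2) is odd. For $y>0$, as long as $0\le\psi\le y$ we have $\psi'\le\nu$, and hence $\psi\le\nu y$. So $0\le\psi\le\nu y$ persists while $\psi'>0$. On that range $\psi'\le\nu-(1-\nu^2)y^2/2$. Thus $a$ exists, $a^2\le2\nu/(1-\nu^2)$, and $J_\nu$ is a score.

Write $f=f_\nu$. Differentiating (2) gives $\psi''=\psi\psi'-y$, so $(\psi'f)'=-yf$. Since $\psi'(a)=0$,
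$$J_\nu'(F_f(y))\,f(y)^2=\psi'(y)f(y)=\int_y^auf(u)\,du.$$
Lemma 4.2 gives $\gamma(J_\nu)=V_\nu^{3/2}$. Integrating over $[-a,a]$ gives $V_\nu=\int\psi'f=2\psi(a)f(a)+I_\nu$. The formulas for sd and osc are immediate.

Because $\psi''(a)=-a\ne0$, the zero $a$ and the value $\kappa(\nu)$ depend continuously on $\nu$. It remains to find the two limits.

- As $\nu\to0$, both $a$ and $\psi(a)$ tend to 0. Using $2V_\nu-I_\nu\ge2\psi(a)f(a)$, we get
$$\kappa(\nu)\le4\psi(a)/f(a)\le8a\psi(a)e^{a\psi(a)}\to0.$$
- As $\nu\to1$, we have $\psi\to y$ and $\psi'\to1$ locally uniformly, so $a$ and $\psi(a)$ tend to infinity. Eventually $1/2\le\psi\le y$ on $[1,a]$. Dominated convergence gives $V_\nu,I_\nu\to1$, and hence $\kappa(\nu)\to\infty$. ∎

**Proof of Theorem 1.4.** Here $t_i=\pm z_0/2$, $w_i=\pm W$ and $\Lambda=nWz_0/2$. The case $\kappa=0$ is Theorem 1.5(3), proved in Appendix F.

*The case $\kappa=\kappa(\nu)$.* Drop the subscript on $V,I,f$, and define $t>0$ by $L=nt^2(V-I/2)$. The definition of $\kappa(\nu)$ gives $\varepsilon\sim2t\psi(a)$.

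The ratio $t/W$ has a finite positive limit $\lambda$, and $J=\lambda J_\nu$ satisfies $W\,\mathrm{osc}(J)\sim\varepsilon$. Theorem 4.1 gives
$$z^*\le(1+o(1))\frac{2(L+nt^2I/2)}{ntV^{3/2}}=(1+o(1))\frac{2t}{\sqrt V}.$$
For the lower bound, apply Theorem 4.3(b) with $z=2t$ and $m'=1/2$. By Lemma 5.1,
$$\mathcal C\sim nt^2\big(I/2+2\psi(a)f(a)\big)=nt^2(V-I/2)=L.$$
Thus $z^*\sim2t/\sqrt V$, which is the stated formula.

*The case $\kappa=\infty$.* Theorem 4.3(a), with standard Gaussian noise, $z=z_0$ and $m'=1/2$, has $\mathcal C\le nz_0^2/8=L$. So $z^*\ge(1-o(1))z_0$.

Since $W=o(\varepsilon)$, Theorem 4.1 applies to $J_\nu/\sqrt{I_\nu}$ for every fixed $\nu$. It gives $z^*\le(1+o(1))z_0\sqrt{I_\nu/V_\nu^3}$. Let $\nu\to1$.

*Gaussian noise.* For $\kappa<\infty$, the equality case of Lemma 4.2 shows that the minimax score has strictly larger efficacy at the Gaussian than in the worst case. The last claim now follows from Theorem 4.1. ∎

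**Proof of Theorem 1.3.** By Theorem 1.5(1), it suffices to compare $z^*$ with $z_0$. Theorem 1.4 shows that $z^*/z_0$ converges, with limit 1 when $\kappa\in\{0,\infty\}$.

For $\kappa=\kappa(\nu)$, keep the notation above. Applied to $J_\nu$, the inequalities (4) give $V^3<I$ and $tV^{3/2}\le(1+o(1))c$. Taking $u=\min(c,tV^{3/2})$ in the definition of $H$ yields
$$H(t/\sqrt V)\ge(1-o(1))\,t^2(V-V^3/2).$$
On the other hand, $H(z_0/2)=L/n=t^2(V-I/2)$, which is smaller by a constant factor. The function $H$ increases on $[0,\infty)$ and satisfies $H(ry)\le r^2H(y)$ for $r\ge1$. Since $z^*\sim2t/\sqrt V$, we conclude that $\lim z^*/z_0>1$. ∎

## Appendix F. General Designs

**Proof of Theorem 1.5(1).** Theorem 4.1 gives
$$\mathrm{rad}(\mathtt{DPSmoothTS},F)\sim\frac{z_0}{\sqrt{12}\int g^2}\le(1+o(1))\sqrt{125/108}\,z_0.$$
The parabolic density of Section 4.2, scaled to unit variance, attains this bound, because smoothing cannot increase the $L^2$ norm.

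For the lower bound on $z^*$, take
$$f(y)=\frac1{\sqrt{12}}\exp\Big(-\frac{(|y|-a)_+^2}{2b^2}\Big),\qquad b^2=\frac\pi6,\qquad a=\sqrt3-\frac\pi{\sqrt{12}}.$$
This density has $I=1$ and $\varepsilon f(0)=c$. Since $H(t)=\min_v(v^2/2+c|t-v|)$, Theorem 4.3(a) applies with $z=z_0$, $m'=m$ and $\mathcal C=L$. The variance is
$$V=\frac1{\sqrt{12}}\Big(\frac{2a^3}3+\sqrt{2\pi}\,b(a^2+b^2)+4ab^2\Big)<1.24.$$
Finally, $1.24\cdot125/108<1.2^2$. ∎

**Proof of Theorem 1.5(3).** Since $c|t|-c^2/2\le H(t)\le c|t|$ and $nc^2=o(L)$, equation (1) gives the formula for $z_0$.

For the score $J_0$ we have $q\sim\Lambda\sim L$ and $\gamma(J_0)=1$. So $z^*\le(1+o(1))z_0$ by Theorem 4.1. For the reverse bound, apply Theorem 4.3(b) to the uniform density of unit variance, with $z=z_0$ and $m'$ the median. There $I=0$ and $\varepsilon f(a)=c$, so $\mathcal C\sim L$. ∎

**Proof of Theorem 1.5(2).** We use a design with both low-leverage and high-leverage points, and give the two kinds different scores.

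*The scores.* Let $f$ equal $1/4$ on $[-1,1]$ and $(3-|y|)/8$ on $1\le|y|\le3$. Its variance is $5/3$. Define $J$ by the identity of Lemma 4.2 with $\alpha=1$, so that $\gamma(J)=(5/3)^{3/2}$. Writing $v=3-|y|$,
$$\frac d{dy}J(F_f(y))=\begin{cases}\frac53+\frac12(1-y^2)&\text{if }|y|\le1,\\[2pt] \frac32v-\frac13v^2&\text{if }1\le|y|\le3.\end{cases}$$
Split $J=J_1+J_2$, where $J_2'$ is the restriction of $J'$ to $[1/4,3/4]$. Direct integration gives
$$\alpha_2:=\frac{\mathrm{osc}(J_2)}{\sqrt{12}}=\frac2{\sqrt3},\qquad\alpha_1^2:=\mathrm{sd}(J_1)^2=\int_0^2\frac v4\Big(\frac{19}9-\frac{3v^2}4+\frac{v^3}9\Big)^2dv=\frac{409}{630}.$$

The derivatives $J_1',J_2'$ are bounded and piecewise continuous. Replace them by smooth majorants that are arbitrarily close in $L^1$. Then $J_1,J_2$ are scores, $\gamma(J_1+J_2)\ge(5/3)^{3/2}$, and $\alpha_1,\alpha_2$ change arbitrarily little.

*The design.* Let $\tau\to0$, $c=\tau^2$ and $R=1$. Split $n_1$ points evenly between $\frac12\pm\tau^2$, and $n_2$ points evenly between $0$ and $1$. Choose the counts so that
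$$\Lambda_1:=n_1\tau^6\to\infty,\qquad\Lambda_2:=n_2\tau^3/2\to\infty,\qquad\Lambda_1/\Lambda_2\to\alpha_1/\alpha_2.$$
Define $L$ by (1) with $z_0=\tau$. Then $m=1/2$, $\Lambda=\Lambda_1+\Lambda_2$ and $L\sim\Lambda_1/2+\Lambda_2$.

*The estimator.* Split the weights as $w^{(1)}=\mathrm{clip}_{\tau^3}(w)$ and $w^{(2)}=w-w^{(1)}$. Let $T_l$ be the statistic of Section 3 with weights $w^{(l)}$, their own bound $W_l=\max_i|w_i^{(l)}|$, and score $J_l/\alpha_l$. Run Algorithm 1 with $T=T_1+T_2$, taking $\Delta$ to be the sum of the two sensitivity bounds. Since $W_1=o(\varepsilon)$, we have $\Delta\sim\varepsilon$.

Each $w^{(l)}$ is nondecreasing in $x$, sums to zero, and is bounded entrywise by $|w|$. It also has $\sum_iw_i^{(l)}t_i\sim\Lambda_l=\Theta(L)$. So the proof of Lemma B.1 applies to each $T_l$. Adding the two expansions gives one for $T$, with
$$\operatorname{Var}S\sim\Lambda_1,\qquad z_0B^*\sim\sum_{l=1}^2\frac{\Lambda_l}{\alpha_l}\gamma(J_l,g)\sim\frac{\Lambda\,\gamma(J_1+J_2,g)}{\alpha_1+\alpha_2}.$$
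For the variance we used $\|w^{(1)}\|_2^2\sim\Lambda_1$ and $\|w^{(2)}\|_2^2=o(L)$.

The upper bound of Appendix C now applies with $q=L+\operatorname{Var}(S)/2\sim\Lambda$. It gives
$$z^*\le(1+o(1))\,z_0\,(\alpha_1+\alpha_2)\,(5/3)^{-3/2}.$$
By part 1, the lower limit of $\mathrm{rad}(\mathtt{DPSmoothTS})/z^*$ is at least $125/(54(\alpha_1+\alpha_2))$. Before the scores were smoothed, this number was
$$\frac{125/54}{\sqrt{409/630}+2/\sqrt3}=1.1807\ldots$$
It therefore exceeds $1.18$ when the majorants are close enough. ∎
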